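# Private Frequent-Substring Mining by User Frequency, with Error and Time Governed by Compressed Record Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known algorithms for user-level differentially private frequent-substring mining have error and running time polynomial in the length $\ell$ of a record. We show that compressed size can take the place of length. Suppose that each of $n$ records is given by a grammar with at most $g$ rules, so that $\ell$ may be exponential in $g$. Let each user count at most $\Delta$ times toward the frequency of a pattern; $\Delta=1$ is user frequency.

For $\varepsilon\le1$, we give an $\varepsilon$-differentially private algorithm that, with probability $1-\beta$, runs in $\tilde O(\Delta ng)$ time and releases the frequencies of all patterns with additive error $\tilde O(\Delta g/\varepsilon)$. Under $(\varepsilon,\delta)$-privacy the error is $\tilde O(\Delta\sqrt g/\varepsilon)$. Here $\tilde O$ hides powers of $\log(n\ell|\Sigma|/\beta)$ and $\log(1/\delta)$. Both errors are optimal up to such factors when $C\log\ell\le g\le\ell/\Delta$, $n\ge g/\varepsilon$, $|\Sigma|\ge3$ and $\delta\le1/(Cn)$, for a constant $C$.

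The main tool is a rule that splits every pattern at one point, shared by all users, so that only $\tilde O(\Delta g)$ positions of each record matter.

## 1 INTRODUCTION

The longest strings that people contribute to a dataset are often the most repetitive. A device log cycles through a few messages, a commuter retraces the same routes, and successive versions of a document are nearly equal. A history of $v$ versions of an $m$-letter document, with one substitution between versions, has $vm$ letters but a grammar with $O((v+m)\log(vm))$ rules.

Private substring mining does not yet benefit from this structure. Bernardini, Bille, Gørtz, and Steiner (2025) (BBGS) showed that all substring frequencies can be released under $\varepsilon$-differential privacy (DP) with error $\tilde O(\ell/\varepsilon)$, which is nearly optimal in the worst case. Guo, Holland, and Wu (2027) (GHW) made mining run in near-linear time. Anonymous (2027), our starting point, reduced its error to $O(\ell\log(n\ell)\log(n\ell/\beta)/\varepsilon)$ by searching a virtual tree that is never written out.

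The factor $\ell$ remains in all three. A pattern occurs in at most $n$ records, so for user frequency an error of $\ell/\varepsilon$ is vacuous once $\ell\ge\varepsilon n$. This suggests the following question.

*Can both the error and the running time depend on the compressed size of a record, and only polylogarithmically on its length?*

We show that they can, and we determine the dependence of the error up to polylogarithmic factors.

| Reference | Cap | Error, $\varepsilon$-DP | Error, $(\varepsilon,\delta)$-DP | Time |
|---|---|---|---|---|
| BBGS | any $\Delta$ | $\tilde O(\ell/\varepsilon)$ | $\tilde O(\sqrt{\Delta\ell}/\varepsilon)$ | $O(n^2\ell^4)$ |
| GHW | $\Delta=\ell$ | $\tilde O(\ell/\varepsilon)$ | – | $\tilde O(n\ell)$ |
| Anonymous (2027) | $\Delta=\ell$ | $O(\frac{\ell}{\varepsilon}\log(n\ell)\log\frac{n\ell}{\beta})$ | – | $O(n\ell\log\ell)$ |
| Theorem 4.1 | any $\Delta$ | $\tilde O(\Delta g/\varepsilon)$ | $\tilde O(\Delta\sqrt g/\varepsilon)$ | $\tilde O(\Delta ng)$ |
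| Corollary 5.2 | $\Delta\le\ell/g$ | $\tilde\Omega(\Delta g/\varepsilon)$ | $\tilde\Omega(\Delta\sqrt g/\varepsilon)$ | – |

Table 1: Bounds for records with length at most $\ell$ and at most $g$ grammar rules. Additive $|\Sigma|$ terms in earlier running times are omitted. The lower bounds need the conditions of Corollary 5.2.

### 1.1 Our Contributions

We give a private data structure for the capped frequencies of all patterns, built without decompressing any record (Theorem 4.1). The frequent substrings for any threshold are obtained from it, in compressed form, by post-processing. For user frequency and $g=\operatorname{polylog}\ell$, both the error and the time per record improve exponentially in their dependence on $\ell$.

Privacy holds for all inputs, compressible or not. The parameter $g$ can be chosen privately, and each record exceeding it adds at most $\Delta$ to the error. Grammar size can also be replaced by LZ77 size or substring complexity (Corollary 4.3).

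The matching lower bounds hold around every string $S$ whose substring complexity exceeds a constant. They apply even to a mechanism that knows $S$ and only has to handle redacted copies of it (Theorem 5.1).

There are three limitations.

- The cap is necessary. Without it, the highly compressible strings $a^\ell$ and $b^\ell$ already force error $\Omega(\ell)$, as BBGS observe.
- Each record must be compressible on its own. A short description relative to a public list does not suffice (Proposition 5.3).
- Our logarithmic factors are large. On incompressible records, the earlier error bounds are better.

### 1.2 Technical Overview

**Beyond Trie Paths.** Earlier analyses charge a user for each trie path that its substrings occupy. The string $a^mba^m$ has $O(\log m)$ rules, but it has $m+1$ distinct substrings of length $m+1$, all on different paths. Compressibility therefore does not reduce this charge. Yet these substrings are simple when read outward from the letter $b$: each is a left context followed by a right context. We use two tries, one for each direction.

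**One Split for All Users.** Every substring of a record has an occurrence at the junction of some grammar rule. Different users, however, split the same pattern at different points, and adding over splits would count some users many times. We use a locally consistent parsing to choose a single split for each pattern. Each record then selects $\tilde O(\Delta g)$ *anchors*, which contain the split point of the $\Delta$ leftmost occurrences of every pattern.

**Counting Around Anchors.** Decompose both tries into heavy paths. On a pair of heavy paths, an anchor is a point in the plane and a pattern is a quadrant. A sweep expresses a user's capped count through a few signed points, which we release with a two-dimensional dyadic histogram.

**Learning the Tries.** The tries are themselves sensitive and may have exponential depth. We find their heavy parts by binary search on depth, releasing only short random names of strings. One further histogram releases the parsing rules needed to decode these names. Under pure DP, a user thus pays for the content of its record once, although it has many anchors.

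### 1.3 Comparison with Prior Work

We retain the plan used by BBGS, GHW and Anonymous (2027): first release a candidate structure, then use its heavy paths at no privacy cost. Their candidates are all frequent strings of dyadic lengths, and one record with $O(\log\ell)$ rules can contain $\Omega(\ell)$ of them. Our candidates are contexts of anchors, to which a record makes $\tilde O(\Delta g)$ contributions in total.

General query-release methods (Hardt & Rothblum, 2010; Fitzsimons, 2026) can exploit the fact that there are only $2^{\tilde O(g)}$ small grammars. Their error bounds grow like $\sqrt n$, and their running time is at least exponential in $g$. Appendix A credits the string-processing and privacy ideas that we use.

**Organization.** Section 2 defines the problem. Section 3 presents private counting around anchors, and Section 4 reduces substring mining to it. Section 5 states the lower bounds. Appendix B collects known tools, and Appendices C–F contain the remaining proofs.

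## 2 PROBLEM SETUP

**Notation and Data Model.** The *cuts* of a string $S$ are the integers $0,\dots,|S|$. We write $S(x,y]$ for the substring between cuts $x$ and $y$, and $\mathrm{occ}_S(P)$ for the number of occurrences of $P$ in $S$. If $d_k(S)$ is the number of distinct length-$k$ substrings, the *substring complexity* is $\mathrm{sc}(S)\doteq\max_kd_k(S)/k$.

A *record* is a straight-line program. This is a list of rules, each of which is a letter of $\Sigma$ or the concatenation of two earlier rules. The last rule generates a string of length at most $\ell$, and every rule is used in its derivation. Hence there are fewer than $2\ell$ rules.

A dataset has $n$ records, which generate $S_1,\dots,S_n$ with $g_1,\dots,g_n$ rules. Put
$$G\doteq\sum_ig_i,\qquad n_{>g}\doteq|\{i:g_i>g\}|,\qquad\lambda\doteq\log_2(n\ell|\Sigma|/\beta).$$
Throughout, $n,\ell\ge2$, $\Delta\in\{1,\dots,\ell\}$, $1\le g\le4\ell$, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/2]$. The notation $\tilde O$ hides powers of $\lambda$ and, for approximate DP, of $\log(1/\delta)$. Running times assume exact real arithmetic and exact sampling from standard distributions.

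### 2.1 Frequent Substring Discovery

**Definition 2.1 (Capped frequency; BBGS).** For a nonempty string $P$, let
$$f(P)\doteq\sum_i\min\{\Delta,\mathrm{occ}_{S_i}(P)\}.$$

This equals the total number of occurrences whenever no record contains $P$ more than $\Delta$ times. Passing to a substring cannot decrease $f$.

**Definition 2.2 (Heavy hitters).** A *$(\tau,\alpha)$-heavy-hitter set* contains every $P$ with $f(P)\ge\tau+\alpha$ and no $P$ with $f(P)<\tau-\alpha$.

Such a set can be exponentially larger than the input. We represent it as the set of nonempty substrings of a list of grammar-compressed strings.

### 2.2 Differential Privacy

**Definition 2.3 (Differential privacy).** Two datasets are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$$
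for all neighbors $\mathcal D,\mathcal D'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

## 3 PRIVATE COUNTING AROUND ANCHORS

Fix, independently of the dataset, a map $\Gamma$ that assigns a set of cuts to each record. We call these cuts *anchors*, and write $\Gamma_i$ for the anchors of record $i$.

**Definition 3.1 (Anchored count).** For possibly empty strings $X,Y$, let
$$c_i(X,Y)\doteq\min\big\{\Delta,\ |\{p\in\Gamma_i:X\text{ ends at }p\text{ and }Y\text{ starts at }p\text{ in }S_i\}|\big\},$$
and let $c(X,Y)\doteq\sum_ic_i(X,Y)$.

**Theorem 3.2 (Private anchored counting).** *Let $K\ge\Delta g$ with $\log K=O(\lambda)$. Suppose that $\Gamma$ gives at most $K$ anchors to each record, and none to records with more than $g$ rules. There are an $\varepsilon$-DP mechanism and an $(\varepsilon,\delta)$-DP mechanism, with respective errors*
$$\alpha=O\Big(\frac{K\lambda^7}{\varepsilon}\Big)\qquad\text{and}\qquad\alpha=O\Big(\frac{\sqrt{\Delta K\log(1/\delta)}\,\lambda^{9/2}}{\varepsilon}\Big),$$
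*for which the following hold with probability at least $1-\beta/2$.*

1. *The output represents a function $\tilde c$ with $|\tilde c(X,Y)-c(X,Y)|\le\alpha$ for all $X,Y$.*
2. *Given the anchors, the running time is $\tilde O(G+\sum_i|\Gamma_i|)$.*
3. *Given $P$, the values $\tilde c(X,Y)$ for all splits $P=XY$ can be computed in $\tilde O(|P|)$ time.*
4. *Given $\tau>0$, a compressed list of pairs with $\tilde c\ge\tau$ can be computed within the time bound of Item 2. Whenever $\tilde c(X,Y)\ge\tau$, some listed pair $(X',Y')$ has $X$ as a suffix of $X'$ and $Y$ as a prefix of $Y'$.*

Algorithm 1 outlines the mechanism. Appendix E specifies and analyzes each step.

> **Algorithm 1: PrivateAnchoredCounts**
>
> 1. From every anchor, binary-search to the right and to the left for a long popular context. In each round, release a sparse histogram of the names of the probed strings.
> 2. Release a sparse histogram of parsing rules. Use it to decode the popular names, and build the left and right tries.
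> 3. For all pairs of heavy paths, release a sparse dyadic histogram of the users' signed points.

## 4 REDUCTION FROM FREQUENT-SUBSTRING DISCOVERY TO ANCHORED COUNTING

**Theorem 4.1 (Private mining of compressed records).** *For every $g$, there are an $\varepsilon$-DP mechanism and an $(\varepsilon,\delta)$-DP mechanism, with respective error parameters*
$$\alpha_g=O\Big(\frac{\Delta g\lambda^{10}}{\varepsilon}\Big)\qquad\text{and}\qquad\alpha_g=O\Big(\frac{\Delta\sqrt{g\log(1/\delta)}\,\lambda^6}{\varepsilon}\Big),$$
*for which the following hold on every dataset with probability at least $1-\beta$, where $\alpha\doteq\alpha_g+\Delta n_{>g}$.*

1. *The mechanism runs in $\tilde O(\Delta G)$ time.*
2. *Its output estimates $f(P)$ within $\alpha$ for all $P$ simultaneously, with query time $\tilde O(|P|)$.*
3. *For every $\tau>0$, a compressed $(\tau,\alpha)$-heavy-hitter set can be computed from the output in $\tilde O(\Delta G)$ time.*

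The reduction rests on the following lemma, proved in Appendix D.

**Lemma 4.2 (Anchors).** *There are random maps $\Gamma$ and $\kappa$, drawn independently of the dataset, such that $|\Gamma_i|=O(\Delta g_i\lambda^3)$ always, and $\kappa(P)$ is a cut of $P$ for every nonempty string $P$. For every dataset, the following hold with probability at least $1-\beta/2$.*

1. *Each $\Gamma_i$ is computed in $\tilde O(\Delta g_i)$ time.*
2. *For all $i$ and $P$, if $S_i(x,x+|P|]$ is one of the $\Delta$ leftmost occurrences of $P$ in $S_i$, then $x+\kappa(P)\in\Gamma_i$.*

*Proof of Theorem 4.1.* Draw $\Gamma$ and $\kappa$, and remove the anchors of records with more than $g$ rules. Apply Theorem 3.2 with $K=\Theta(\Delta g\lambda^3)$. Privacy holds for each fixed $\Gamma$, and hence for the mixture. Condition on both success events. The time bounds follow.

Let $f'$ be the capped frequency over the records with at most $g$ rules, so that $0\le f-f'\le\Delta n_{>g}$. For a fixed split $P=XY$, distinct anchors give distinct occurrences, so $c(X,Y)\le f'(P)$. Lemma 4.2 gives equality when $|X|=\kappa(P)$. Therefore
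$$f'(P)=\max_{XY=P}c(X,Y),$$
and $\max_{XY=P}\tilde c(X,Y)$ is within $\alpha$ of $f(P)$.

For Item 3, output the strings $X'Y'$ for the pairs listed by Theorem 3.2. Each nonempty substring of such a string has frequency at least $c(X',Y')\ge\tau-\alpha$. Conversely, if $f(P)\ge\tau+\alpha$, then some split of $P$ has $\tilde c\ge\tau$. Thus $P$ is a substring of a listed string. ∎

**Corollary 4.3.** *Each of the following holds with probability $1-\beta$.*

1. *Without being given $g$, an $\varepsilon$-DP mechanism achieves error $\tilde O(\Delta\min_g\{g/\varepsilon+n_{>g}\})$.*
2. *Suppose that the records are given as plain strings or greedy LZ77 parses, and that $\mathrm{sc}(S_i)\le s$ for all $i$. Then error $\tilde O(\Delta s/\varepsilon)$ is achieved under $\varepsilon$-DP in time $\tilde O(\text{input size}+\Delta ns)$.*

*Under $(\varepsilon,\delta)$-DP, $g/\varepsilon$ and $s/\varepsilon$ become $\sqrt g/\varepsilon$ and $\sqrt s/\varepsilon$.*

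*Proof.* The score $\alpha_g+\Delta n_{>g}$ has sensitivity $\Delta$. Spend half of the budget to minimize it over powers of two with the exponential mechanism (Dwork & Roth, 2014). This loses a constant factor and an additive $O(\Delta\lambda/\varepsilon)$. For Item 2, convert each record separately by Lemma B.3. ∎

## 5 LOWER BOUNDS

In this section, $C$ is a sufficiently large constant. The proofs are in Appendix F.

**Theorem 5.1 (A lower bound around every string).** *Let $S$ be any string with $s\doteq\mathrm{sc}(S)\ge C$, and let $\#$ be a new letter. Let $\mathcal X$ consist of the strings $(S'\#)^\Delta$, where $S'$ is obtained by overwriting at most $s$ intervals of $S$ with $\#$'s. Every member of $\mathcal X$ has a program with $\tilde O(s)$ rules.*

*Let $n\ge s/\varepsilon$. For each of the following privacy notions, there is a threshold $\tau$ such that returning a $(\tau,\alpha)$-heavy-hitter set with probability $2/3$ on every dataset in $\mathcal X^n$ requires*

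- *$\alpha=\Omega(\Delta s/\varepsilon)$ under $\varepsilon$-DP;*
- *$\alpha=\Omega(\Delta\sqrt{s/\log s}/\varepsilon)$ under $(\varepsilon,\delta)$-DP with $\delta\le1/(Cn)$.*

**Corollary 5.2.** *Let $|\Sigma|\ge3$, $C\log\ell\le g\le\ell/\Delta$, $n\ge g/\varepsilon$ and $\delta\le1/(Cn)$. On records with at most $g$ rules, the optimal error at success probability $2/3$, for the worst threshold, is $\tilde\Theta(\Delta g/\varepsilon)$ under $\varepsilon$-DP and $\tilde\Theta(\Delta\sqrt g/\varepsilon)$ under $(\varepsilon,\delta)$-DP.*

Theorem 4.1 does not hold for every notion of compression. In the next example, each record is specified by $1+\log_2m$ bits.

**Proposition 5.3.** *Let $n=m$ be a power of two. There is a public family of $2m$ strings of length at most $m+1$, over $m+1$ letters, on which no $(1/2,1/100)$-DP mechanism estimates all user frequencies within $\sqrt m/10$ with probability $2/3$.*

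## REFERENCES

Anonymous. An improved error bound for differentially private frequent-substring mining. Under review at ICLR, 2027.

E. Bao, G. Cormode, X. Xiao, and T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075, 2026.

D. Belazzougui, P. Boldi, R. Pagh, and S. Vigna. Monotone minimal perfect hashing: Searching a sorted table with O(1) accesses. *SODA*, 2009.

G. Bernardini, P. Bille, I. L. Gørtz, and T. A. Steiner. Differentially private substring and document counting. *PODS*, 2025. arXiv:2412.13813.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

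P. Charalampopoulos, P. Gawrychowski, and K. Pokorski. Dynamic longest common substring in polylogarithmic time. *ICALP*, 2020.

A. R. Christiansen, M. B. Ettienne, T. Kociumaka, G. Navarro, and N. Prezza. Optimal-time dictionary-compressed indexes. *ACM TALG*, 2021.

G. Cormode, C. Procopiuc, D. Srivastava, and T. Tran. Differentially private summaries for sparse data. *ICDT*, 2012.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.

J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

P. Gawrychowski. Pattern matching in Lempel-Ziv compressed strings: Fast, simple, and deterministic. *ESA*, 2011.

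P. Gawrychowski, A. Karczmarz, T. Kociumaka, J. Łącki, and P. Sankowski. Optimal dynamic strings. *SODA*, 2018.

P. Guo, R. Holland, and H. Wu. Fast and optimal differentially private frequent-substring mining. *ICDT*, 2027. arXiv:2603.09166.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

A. Jeż. Faster fully compressed pattern matching by recompression. *ACM TALG*, 2015.

D. Kempa and N. Prezza. At the roots of dictionary compression: String attractors. *STOC*, 2018.

T. Kociumaka, G. Navarro, and N. Prezza. Toward a definitive compressibility measure for repetitive sequences. *IEEE Trans. Inf. Theory*, 2023.

C. J. Lebeda, D. Erb, T. Cebere, and A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756, 2026.

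C. J. Lebeda and H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697, 2027.

K. Mehlhorn, R. Sundar, and C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica*, 1997.

S. Raskhodnikova, D. Ron, R. Rubinfeld, and A. Smith. Sublinear algorithms for approximating string compressibility. *Algorithmica*, 2013.

W. Rytter. Application of Lempel-Ziv factorization to the approximation of grammar-based compression. *Theor. Comput. Sci.*, 2003.

G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.

# APPENDIX

## A RELATED WORK

**Private Tree Search.** Lebeda and Wu (2027) obtain the optimal pure-DP error $O((h+\log(1/\beta))/\varepsilon)$ for heavy prefixes in a binary trie of height $h$, in $O(nh)$ expected time. Lebeda et al. (2026) and Bao et al. (2026) reduce the dependence on $h$ under approximate DP. In these works a record occupies one path. Our binary search on depth follows Lebeda et al. (2026). Searching through hashed prefixes also underlies the z-fast trie (Belazzougui et al., 2009).

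**Compressed Strings.** Our parsing is the recompression of Jeż (2015), in the randomized form of Gawrychowski et al. (2018). The facts in Appendix C are essentially theirs, and we prove them in the form we need. Grammar junctions form a string attractor (Kempa & Prezza, 2018). Consistent parsing has been combined with left and right contexts for indexing (Christiansen et al., 2021) and for longest common substrings (Charalampopoulos et al., 2020). The latter is the closest precedent for Lemma 4.2. Our lemma captures $\Delta$ occurrences of each pattern, at a cost linear in $\Delta$ and in the grammar size.

**Counting and Lower Bounds.** Dyadic counting is due to Dwork et al. (2010) and Chan et al. (2011), and BBGS apply it along heavy paths. BBGS also embed one-way marginals into strings for their lower bounds. We adapt this embedding to an arbitrary given string and then apply packing (Hardt & Talwar, 2010) and fingerprinting. Proposition 5.3 uses the Hadamard attack of Dwork and Yekhanin (2008).

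## B PRELIMINARIES

**Lemma B.1 (Adaptive sparse histograms).** *Consider a sequence of histograms with $2^{O(\lambda)}$ cells in total. To histogram $t$, each user contributes a vector determined by its own record, data-independent randomness and earlier outputs. The vector has $\ell_\infty$-norm at most $\Delta$ and $\ell_1$-norm at most a fixed cap $\Lambda_t$. Let $\Lambda\doteq\sum_t\Lambda_t$.*

*There are an $\varepsilon$-DP mechanism with $\eta=O(\Lambda\lambda/\varepsilon)$ and an $(\varepsilon,\delta)$-DP mechanism with $\eta=O(\sqrt{\Delta\Lambda\lambda\log(1/\delta)}/\varepsilon)$ such that, with probability $1-\beta/4$:*

- *every released cell has a nonzero total and is released with error at most $\eta$;*
- *every cell whose total exceeds $2\eta$ in absolute value is released;*
- *the time is near-linear in the number of histograms and nonzero contributions.*

*Proof.* Add independent noise to every cell, and release the cells whose noisy value exceeds $\eta$ in absolute value. Laplace noise of scale $2\Lambda/\varepsilon$ gives $\varepsilon$-DP by adaptive composition.

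The squared $\ell_2$-sensitivity of histogram $t$ is at most $4\Delta\Lambda_t$. Gaussian noise of variance $\sigma^2$ therefore gives $\rho$-zCDP with $\rho=2\Delta\Lambda/\sigma^2$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Bun & Steinke, 2016). Take $\rho=\varepsilon^2/(16\ln(1/\delta))$.

In both cases, a union bound shows that all noise values have magnitude at most $\eta$ with probability $1-\beta/4$. Empty cells are simulated exactly as in Cormode et al. (2012): draw the binomial number of them that pass, and then their positions and values. On the good event this number is zero. ∎

**Lemma B.2 (Mehlhorn et al., 1997).** *A collection of strings can be maintained deterministically under creation of single letters, non-destructive concatenation and splitting, and equality tests. Each operation takes time polylogarithmic in the string lengths and the number of operations.*

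With binary search, this gives longest common prefixes and suffixes, and lexicographic comparisons, of fragments of compressed strings in $\tilde O(1)$ time.

**Lemma B.3 (Compression measures).** *The greedy LZ77 parse of a string $S$ of length at most $\ell$ has $z=O(\mathrm{sc}(S)\log\ell)$ phrases (Raskhodnikova et al., 2013; Kociumaka et al., 2023) and is computable in $\tilde O(|S|)$ time. It can be converted deterministically, in $\tilde O(z)$ time, into a program with $O(z\log\ell)$ rules (Rytter, 2003; Gawrychowski, 2011).*

**Lemma B.4 (Fingerprinting; Tardos, 2008; Bun et al., 2014).** *There is a constant $c_0>0$ with the following property. If $d\ge2$ and $1\le m\le c_0\sqrt{d/\log d}$, then no $(1,c_0/m)$-DP algorithm on $m$ rows from $\{0,1\}^d$ outputs, with probability $2/3$ on every input, a vector that agrees with every constant column.*

## C CONSISTENT PARSING

For every even $k$ and every string $W$, let $\xi_k(W)$ be an independent fair bit. For a nonempty string $S$, let $B_0(S)$ be the set of all cuts. The substrings between consecutive cuts of $B_k(S)$ are the *level-$k$ phrases*.

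Round $k\ge1$ obtains $B_k(S)$ from $B_{k-1}(S)$. It deletes an interior cut, with phrase $U$ on its left and phrase $V$ on its right, exactly when

- $k$ is odd and $U=V$, or
- $k$ is even, $\xi_k(U)=0$ and $\xi_k(V)=1$.

An even round never deletes two consecutive cuts. Put $H\doteq2\lceil\log_{4/3}(8n\ell^3/\beta)\rceil=\Theta(\log(n\ell/\beta))$. Call $S$ *shallow* if $B_H(S)=\{0,|S|\}$.

**Lemma C.1 (Locality).** *If $x<y$ belong to $B_k(S)$, then $B_j(S)\cap[x,y]=x+B_j(S(x,y])$ for all $j\le k$.*

*Proof.* Induct on $j$. The two end cuts survive in both parses. Each cut strictly between them has the same neighboring phrases in both, and hence the same fate. ∎

Thus the way a phrase $W$ is formed depends only on the string $W$. It is a letter, a pair $UV$, or a power $U^m$ of earlier phrases. We call this its *parsing rule*.

**Lemma C.2 (Height).** *With probability at least $1-\beta/8$, all nonempty substrings of all records are shallow.*

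*Proof.* After an odd round $k$, neighboring phrases differ. Otherwise, by Lemma C.1, both would consist of copies of the same level-$(k-1)$ phrase, and the cut between them would have been deleted. The next round therefore deletes each interior cut with probability $1/4$. A string retains at most $\ell(3/4)^{H/2}$ interior cuts in expectation at level $H$. Take a union bound over at most $n\ell^2$ substrings. ∎

For a nonempty string $P$, set $a_0\doteq0$ and $b_0\doteq|P|$. As long as $B_{k+1}(P)$ meets the open interval $(a_k,b_k)$, let $a_{k+1}$ and $b_{k+1}$ be the smallest and largest elements of the intersection. Let $h$ be the last index defined. If $P$ is shallow, then $h\le H-1$.

**Lemma C.3 (Core).** *Consider an occurrence of $P$ in a string $S$, with coordinates shifted so that it lies between cuts $0$ and $|P|$.*

1. *For $k\le h$, the sets $B_k(S)$ and $B_k(P)$ agree on $[a_k,b_k]$, and the sets $B_{k+1}(S)$ and $B_{k+1}(P)$ agree on $(a_k,b_k)$.*
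2. *For $k\le h$, the cuts of $B_k(S)$ in $[0,a_k]$ are among $a_0,\dots,a_k$. Those in $[b_k,|P|]$ are among $b_0,\dots,b_k$.*
3. *For $k>h$, the set $B_k(S)$ has no cut in $(a_h,b_h)$ and at most $2h+2$ cuts in $[0,|P|]$.*

*Proof.* Suppose that the level-$k$ sets agree on $[a_k,b_k]$, as they do for $k=0$. Both contain $a_k$ and $b_k$. Every cut strictly between these has the same neighboring phrases in both parses, so the level-$(k+1)$ sets agree on $(a_k,b_k)$.

If $k<h$, this open interval contains $[a_{k+1},b_{k+1}]$, and no cut survives in $(a_k,a_{k+1})$ or $(b_{k+1},b_k)$. Items 1 and 2 follow by induction. If $k=h$, no cut survives in $(a_h,b_h)$, which with Item 2 gives Item 3. ∎

**Lemma C.4 (Compressed parsing).** *Assume the event of Lemma C.2. Then $S_i$ has $O(g_iH^2)$ distinct phrases over all levels, and their parsing rules are computable in $\tilde O(g_i)$ time. Afterwards, each of the following takes $\tilde O(1)$ time:*

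- *finding the cuts of $B_k(S_i)$ next to a given position;*
- *parsing a given substring $P$ of $S_i$, which has only $O(H^2)$ phrases that are not phrases of $S_i$.*

*Proof.* Store each phrase with its parsing rule, its length and the round in which it forms. Two phrases are equal exactly when their parsing rules are equal. A search tree on rules therefore assigns unique identifiers, and random values are drawn when an identifier is created. Descending through the rules finds the level-$k$ phrase containing a given letter in $O(H)$ steps.

For a substring $P$, apply Lemma C.3 to its occurrence in $S_i$ and to its occurrence in itself. At each level, the parse of $P$ consists of at most one stretch $[a_k,b_k]$ copied from the parse of $S_i$, together with $O(H)$ other cuts. For a concatenation $UV$, apply the lemma to the occurrences of $U$ and $V$ in $UV$. At each level there are at most two stretches, copied from the parses of $U$ and $V$, and $O(H)$ other cuts. In both cases only $O(H^2)$ phrases lie outside the stretches.

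To compute these phrases, proceed level by level. The next stretch endpoints are read from the stored parses, by Lemma C.3(1). The fate of each current endpoint, and of each other listed cut, is decided from its two neighboring phrases. The parsing rule of a new phrase is determined by its length and its first and last subphrases. This takes $\tilde O(1)$ time in total.

Finally, parse $S_i$ by applying the concatenation step to the rules of its program in order. ∎

## D PROOF OF THE ANCHOR LEMMA

**The Split.** Call $P$ a *run pattern* if $a_h<b_h$ and $h+1$ is odd. Round $h+1$ deletes every cut in $(a_h,b_h)$, so the level-$h$ phrases in $[a_h,b_h]$ are then copies of one string $A$. Define
$$\kappa(P)\doteq\begin{cases}b_h&\text{if }P\text{ is a run pattern and }P(a_h,|P|]\text{ does not have period }|A|,\\a_h&\text{otherwise.}\end{cases}$$

**The Anchors.** Consider the derivation tree of a record $S=S_i$. Nodes labeled by the same rule span disjoint intervals. A node has *rank* $j$ if it is the $j$th node from the left with its label. The *junction* of an internal node is the cut between its children, and the junction of a leaf is its left cut.

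For each node with rank $j\le\Delta$ and junction $p$, and each level $0\le k\le H$, put the following cuts into $\Gamma_i$:

- **(a)** the $2H+1$ closest cuts of $B_k(S)$ that are at most $p$, and the $2H+1$ closest that are at least $p$;
- **(b)** if $k\ge1$, for each level-$k$ phrase with an endpoint chosen in (a), its first $H+\lfloor\Delta/j\rfloor$ and last $H$ cuts of $B_{k-1}(S)$, counting its endpoints.

Where fewer cuts exist, take all of them. Since $\Delta\le\ell$,
$$|\Gamma_i|=O\Big(g_iH^2\sum_{j\le\Delta}(H+\Delta/j)\Big)=O(\Delta g_iH^3).$$

From now on, assume the event of Lemma C.2.

**Running Time.** The rank of a node is at least the rank of its parent, because each earlier copy of the parent contains an earlier copy of the node. Traverse the tree from left to right, skipping any node whose label has already been visited $\Delta$ times. This finds all nodes of rank at most $\Delta$ in $O(\Delta g_i)$ steps. By Lemma C.4, each cut in (a) and (b) then costs $\tilde O(1)$ time.

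**Correctness.** Fix one of the $\Delta$ leftmost occurrences of $P$, and shift coordinates as in Lemma C.3. We use the following observation.

> $(*)$ Let $x\le0$, and suppose that $F=S(x,|P|]$ contains at least $t\ge1$ occurrences of $P$. Then some node of rank $j\le\Delta/t$ has its junction in $[x,|P|]$.

To see this, take the lowest node whose span contains $F$, and let $j$ be its rank. Its junction lies in $[x,|P|]$. This node and the $j-1$ earlier nodes with its label contain $j$ disjoint copies of $F$. These give $jt$ occurrences of $P$ ending no later than the fixed one, so $jt\le\Delta$.

*Case 1: $P$ is not a run pattern.* Either $a_h=b_h$, or round $h+1$ is even and deletes at most one cut in $(a_h,b_h)$. So $B_h(S)$ has at most three cuts in $[a_h,b_h]$, and at most $2h+3\le2H+1$ cuts in $[0,|P|]$. Apply $(*)$ with $x=0$ and $t=1$. Rule (a) at level $h$ selects all of these cuts, including $a_h=\kappa(P)$.

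In the remaining cases $P$ is a run pattern. Let $[x_0,x_1]$ be the level-$(h+1)$ phrase of $S$ that contains $[a_h,b_h]$. Its level-$h$ phrases are all copies of $A$.

For any junction $p\in[\min\{x_0,0\},|P|]$ of rank at most $\Delta$, rule (a) at level $h+1$ selects $x_0$ or $x_1$. This is immediate if $p\in[x_0,x_1]$. Otherwise, both $p$ and the endpoint facing it lie in $[0,|P|]$, which contains at most $2H$ cuts of $B_{h+1}(S)$. Hence rule (b) applies to the phrase $[x_0,x_1]$.

*Case 2: $P(a_h,|P|]$ does not have period $|A|$.* Then $x_1<|P|$. By Lemma C.3(2), $b_h=\kappa(P)$ is among the last $h+1\le H$ level-$h$ cuts of the phrase. Apply $(*)$ with $x=0$ and $t=1$.

*Case 3: $P(a_h,|P|]$ has period $|A|$, and $x_0\ge0$.* By Lemma C.3(2), $a_h=\kappa(P)$ is among the first $H$ level-$h$ cuts of the phrase. Again apply $(*)$ with $x=0$ and $t=1$.

*Case 4: $P(a_h,|P|]$ has period $|A|$, and $x_0<0$.* The strings $S(x_0,b_h]$ and $S(a_h,|P|]$ have period $|A|$ and overlap in at least $|A|$ letters. So $S(x_0,|P|]$ has period $|A|$. Shifting the fixed occurrence to the left by multiples of $|A|$ shows that this string contains at least $t\doteq1+\lfloor|x_0|/|A|\rfloor$ occurrences of $P$.

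Apply $(*)$ with $x=x_0$ to get a node of rank $j$ with $t\le\lfloor\Delta/j\rfloor$. The phrase has at most $t$ level-$h$ cuts in $[x_0,0)$ and at most $H$ in $[0,a_h]$. Thus $a_h=\kappa(P)$ is among its first $H+\lfloor\Delta/j\rfloor$ cuts.

In every case the split point is an anchor. This proves Lemma 4.2. ∎

## E PROOF OF THE ANCHORED-COUNTING THEOREM

Draw fresh parsing bits $\xi$. Give every string $W$ an independent uniform *name* $\nu(W)$ of $\lceil\log_2(8n^2\ell^4/\beta)\rceil$ bits. Both tables are sampled lazily. Put $J\doteq\lceil\log_2(\ell+1)\rceil$ and $N\doteq nKJ$.

The mechanism releases $2J+2$ histograms through Lemma B.1. Their caps $\Lambda_t$ are the $\ell_1$ bounds derived below, and sum to $\Lambda=O(K\lambda^4)$. A user contributes zero if its record has more than $g$ rules. It also contributes zero whenever its vector is undefined or violates one of the two norm bounds.

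**Privacy.** For fixed $\xi$ and $\nu$, every contribution depends only on that user's record and on earlier outputs. The final output is a function of the released cells. Lemma B.1 therefore gives privacy on all datasets.

For the rest of the proof, assume that all substrings of records are shallow, that distinct substrings have distinct names, and that the event of Lemma B.1 holds. The total failure probability is at most $\beta/8+\beta/8+\beta/4=\beta/2$.

### E.1 Finding Popular Contexts

We describe the search to the right. The search to the left is symmetric.

Each anchor $p\in\Gamma_i$ keeps a length $t_p$, initially $0$. In round $j=J-1,\dots,0$, it *probes* the string $S_i(p,p+t_p+2^j]$, provided that this fits in $S_i$. The *weight* of a probed string $W$ for user $i$ is the number of its anchors probing $W$ in this round, capped at $\Delta$. The user adds this weight to cell $\nu(W)$, so its vector has $\ell_1$-norm at most $K$.

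A string is *reported* if its name is released with value above $3\eta$. Each anchor whose probe is reported adds $2^j$ to $t_p$. Strings of total weight above $4\eta$ are reported, and reported strings have total weight above $2\eta$. At most $N$ strings are reported on each side.

**Lemma E.1 (Coverage).** *If $c(X,Y)>4\eta$, then $Y$ is empty or a prefix of a string reported on the right, and $X$ is empty or a suffix of a string reported on the left.*

*Proof.* Suppose that $Y$ is nonempty and is not a prefix of a reported string. We claim that, after round $j$, every anchor at which $Y$ starts has $t_p=2^j\lfloor|Y|/2^j\rfloor$. This holds initially, with $j=J$.

If bit $j$ of $|Y|$ is one, all these anchors probe the same prefix of $Y$. Its total weight is at least $c(X,Y)$, so it is reported. If the bit is zero, each of their probes extends $Y$ and is not reported. This proves the claim.

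At the end $t_p=|Y|>0$, so $Y$ itself was reported, a contradiction. The argument for $X$ is symmetric. ∎

### E.2 Decoding the Names

Encode the parsing rule of a phrase $W$ as a tagged tuple: $(\nu(W),a)$ for a letter, $(\nu(W),\nu(U),\nu(V))$ for a pair, or $(\nu(W),\nu(U),m)$ for a power. These $O(\lambda)$-bit tuples are the cells of the next histogram.

User $i$ gives weight $\Delta$ to the rule of each phrase of $S_i$. To the rule of any other phrase of its probes, it gives the largest weight of a probe having that phrase. By Lemma C.4, the $\ell_1$-norm is
$$O(\Delta gH^2+JKH^2)=O(K\lambda^3).$$

Let $W$ be reported. Each parsing rule used in $W$ has total weight at least that of $W$, which exceeds $2\eta$. All these rules are therefore released. Every released rule is genuine, and names are distinct, so following the rules from $\nu(W)$ decodes $W$. We obtain one grammar, with power rules, for all reported strings.

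Outside the good event, decoding may fail or more than $N$ strings may be reported on one side. The mechanism then outputs $\tilde c=0$. This decision uses released values only.

Let $T_R$ be the trie of the strings reported on the right. Let $T_L$ be the trie of the reversals of those reported on the left; we identify a node of $T_L$ with its unreversed string. Decompose both tries into heavy paths according to the number of leaves below each node. A light edge at least halves this number, so a path from the root meets at most $1+\log_2N=O(\lambda)$ heavy paths. Each heavy path is identified by the rank of its leaf.

### E.3 Counting on Pairs of Heavy Paths

For an anchor $p$, the nodes of $T_L$ that end at $p$ form a path from the root. So do the nodes of $T_R$ that start at $p$. Suppose that these two paths meet heavy paths $\pi$ and $\pi'$, and that the deepest nodes they reach on them have depths $x$ and $y$. We then give the pair $(\pi,\pi')$ the point $(x,y)$. Each anchor produces $O(\lambda^2)$ points.

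Fix a user $i$ and a pair $(\pi,\pi')$. If $X$ has depth $u$ on $\pi$ and $Y$ has depth $v$ on $\pi'$, then
$$c_i(X,Y)=\min\big\{\Delta,\ \#\{\text{points }(x,y):x\ge u,\ y\ge v\}\big\}.$$

We make this expression linear. Process the points in order of decreasing $x$, maintaining a multiset $Z$. For a point $(x,y)$, insert $y$ into $Z$ and place weight $+1$ at $(x,y)$. If now $|Z|>\Delta$, remove a smallest element $y'$ and place weight $-1$ at $(x,y')$. Let $w_i$ be the resulting signed measure.

Let $Z_u$ be the multiset after all points with $x\ge u$ have been processed. It holds their $\Delta$ largest second coordinates, or all of them if there are fewer. For every interval $I'$,
$$w_i([u,2^J)\times I')=|Z_u\cap I'|,$$
counting multiplicities. Two consequences follow. First, $w_i([u,2^J)\times[v,2^J))=c_i(X,Y)$. Second, every rectangle has weight in $[-\Delta,\Delta]$, since its weight is a difference of two such counts.

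The last histogram has a cell $(\pi,\pi',I,I')$ for every two dyadic intervals $I,I'\subseteq[0,2^J)$. User $i$ contributes $w_i(I\times I')$. Each point creates at most two unit weights, and each of them lies in $(J+1)^2$ dyadic rectangles. The vector thus has $\ell_\infty$-norm at most $\Delta$ and $\ell_1$-norm $O(K\lambda^4)$.

If $X\in T_L$ and $Y\in T_R$, split each of $[u,2^J)$ and $[v,2^J)$ into at most $J$ maximal dyadic intervals. Define $\tilde c(X,Y)$ as the sum of the released values of the corresponding cells, reading unreleased cells as zero. The error is at most $2J^2\eta$. For all other pairs set $\tilde c(X,Y)\doteq0$. By Lemma E.1, the error there is at most $4\eta\le2J^2\eta$.

Thus $\alpha=2J^2\eta$. Substituting $\Lambda=O(K\lambda^4)$ into Lemma B.1 proves Item 1.

### E.4 Running Time and Queries

By Lemma C.4, the records are parsed in $\tilde O(G)$ time, and each probe costs $\tilde O(1)$. Load the records and the decoded grammar into the structure of Lemma B.2, forming powers by repeated doubling.

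Sort the reported strings and compute the common prefix lengths of neighbors, or the common suffix lengths on the left. This gives both tries in compacted form. A heavy path is stored as a leaf and an interval of depths. Binary search locates a context in a trie, and climbing from there lists its heavy paths, all in $\tilde O(1)$ time. The sweep uses a heap. This proves Item 2.

For Item 3, load $P$ and the released grammar's strings into the same kind of structure; the grammar is loaded only once, during construction. Locate both halves of each split of $P$ as above.

For Item 4, consider a pair of heavy paths with $M\ge1$ released cells. The other pairs have $\tilde c=0<\tau$. A given dyadic interval occurs in the decomposition of $[u,2^J)$ for an interval of values of $u$. Hence $\tilde c$, as a function of the depths $(u,v)$, is a weighted sum of $M$ rectangle indicators.

These rectangles divide the depths on $\pi$ into at most $2M+1$ intervals on which $\tilde c$ does not depend on $u$. For each interval, list its largest $u$ together with the largest depth $v$ on $\pi'$ at which $\tilde c\ge\tau$, if one exists. Every pair with $\tilde c\ge\tau$ is dominated by a listed one.

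A sweep with a segment tree for range additions and maxima finds the list in $\tilde O(M)$ time. Each listed string is stored as a fragment of a reported string. The sum of $M$ over all pairs is at most the number of nonzero contributions. This proves Theorem 3.2. ∎

## F PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 5.1.* A length-$q$ substring of $S'$ is a substring of $S$, consists only of $\#$'s, or crosses one of at most $2s$ borders of overwritten intervals. Hence $\mathrm{sc}(S')\le3s+1$. Lemma B.3 and repeated doubling give a program with $\tilde O(s)$ rules for $(S'\#)^\Delta$.

**Embedding.** Choose $k$ with $d_k(S)=sk$. The leftmost occurrences of the distinct length-$k$ substrings have $sk$ different starting positions. Select greedily $d\doteq\lceil s/2\rceil$ of these positions at pairwise distance at least $k+1$. This is possible because $sk/(k+1)\ge s/2$. Call the corresponding strings $W_1,\dots,W_d$.

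For $x\in\{0,1\}^d$, obtain $S_x$ by keeping the selected occurrence of $W_j$ whenever $x_j=1$ and overwriting everything else. This overwrites at most $d+1\le s$ intervals. The kept occurrences are separated by $\#$'s. So $R_x\doteq(S_x\#)^\Delta$ belongs to $\mathcal X$ and contains $W_j$ exactly $\Delta x_j$ times.

**Pure DP.** Let $m\doteq\lfloor d/(4\varepsilon)\rfloor\le n$ and $\tau\doteq\Delta m/2$. Suppose that $\alpha<\tau$. Let $\mathcal D_x$ consist of $m$ copies of $R_x$ and $n-m$ copies of $R_0$. A correct output on $\mathcal D_x$ contains $W_j$ exactly when $x_j=1$.

These $2^d$ events are disjoint. By group privacy, each has probability at least $\frac23e^{-d/4}$ on $\mathcal D_0$. Their total probability exceeds one, a contradiction. Therefore $\alpha\ge\Delta m/2=\Omega(\Delta s/\varepsilon)$.

**Approximate DP.** We may assume $c_0\le1$. Let $m\doteq\lfloor c_0\sqrt{d/\log d}\rfloor$, $r\doteq\lfloor1/\varepsilon\rfloor$ and $\tau\doteq\Delta rm/2$, so that $rm\le n$. Given $m$ rows in $\{0,1\}^d$, replace each row $x$ by $r$ copies of $R_x$ and pad with $R_0$. Run the mechanism and record which $W_j$ it returns.

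By group privacy, this algorithm is $(1,er\delta)$-DP, and $er\delta\le c_0/m$ for large $C$. If $\alpha<\tau$, it is correct on all constant columns with probability $2/3$, contrary to Lemma B.4. Therefore $\alpha\ge\tau=\Omega(\Delta\sqrt{s/\log s}/\varepsilon)$. ∎

*Proof of Corollary 5.2.* Theorem 4.1 gives the upper bounds. For the lower bounds, let $S$ be a binary de Bruijn string of the largest order $k$ with $|S|=2^k+k-1\le g/4$. Then $g\ge\mathrm{sc}(S)\ge2^k/k=\Omega(g/\log g)$.

Every member of $\mathcal X$ has length at most $\Delta g\le\ell$. It also has a program with at most $|S|+3+2\log_2\Delta\le g$ rules. Apply Theorem 5.1, taking the constant in the corollary large enough that $\mathrm{sc}(S)$ exceeds the constant in the theorem. ∎

*Proof of Proposition 5.3.* Let $M$ be an $m\times m$ Hadamard matrix, and let $x\in\{\pm1\}^m$ be uniform. User $i$ holds a dummy letter followed by the letters $j$ with $x_iM_{ij}=1$, in increasing order. The user frequency $f(j)$ of letter $j$ satisfies $2f(j)-m=(M^\top x)_j$.

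Estimates with error at most $\sqrt m/10$ therefore yield, after inverting $M^\top$, a vector $\hat x$ with $\|\hat x-x\|_2^2\le m/25$. At least a $24/25$ fraction of its signs are then correct. The expected fraction of correct signs is thus at least $\frac23\cdot\frac{24}{25}=0.64$.

Under $(1/2,1/100)$-DP, each $x_i$ is guessed with probability at most $(e^{1/2}+1/100)/(1+e^{1/2})<0.63$. This is a contradiction. ∎
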